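\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Sharp eigen-componentwise bounds for SGD\\ on least-squares problems with arbitrary step sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
When stochastic gradient descent (SGD) is run on a least-squares (LS) problem, the components of the error along the eigenvectors of the Hessian decay at different speeds. Chen and Nakatsukasa bounded the mean square of each component, with constants that grow with the condition number. We prove a bound whose constants depend on neither the condition number nor the dimension. It holds for consistent and inconsistent problems and for every sequence of step sizes, monotone or not, bounded away from the stability threshold. Problems with two columns attain it up to a constant factor, for every such sequence and at every iteration. If a lower bound on the smallest singular value is also prescribed, the upper and lower bounds differ by a further explicit factor, which stays bounded for square-summable step sizes. The proof shows that SGD on any LS problem is dominated by a mixture of one-dimensional problems, and that one mixture serves all step sizes at once. This also determines, up to a constant, the worst-case objective error of the last iterate for every schedule, which extends the recent $O(1/n)$ theorems for a fixed step size.
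\end{abstract}

\section{Introduction}
SGD goes back to Robbins and Monro~\cite{RM}. On the LS problem $\min_x F(x)=\frac12\|Ax-b\|^2$ with $A\in\R^{M\times N}$, each iteration reads one random row of $A$ and moves along it with a step size $\alpha_k$. The randomized Kaczmarz method of Strohmer and Vershynin~\cite{SV} corresponds to a particular step size and sampling distribution~\cite{NSW}.

Let $v_\ell$ be the right singular vector of $A$ with singular value $\sigma_\ell$. Steinerberger~\cite{St} showed that for randomized Kaczmarz the mean of $\ip{x_n-x_*}{v_\ell}$ decays at a rate set by $\sigma_\ell$. Chen and Nakatsukasa~\cite{CN} carried this over to general step sizes and inconsistent problems. Their main theorem is an upper bound on $\E\ip{x_n-x_*}{v_\ell}^2$. They use it to explain a phase transition seen in experiments, after which the fast components slow down. The bound grows with the condition number, and it comes with no lower bound.

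More is known about the objective error $\E F(x_n)-F_*$. For consistent problems and a fixed step size, a line of work including~\cite{BBG,VPF,ASSK,DD1} led to the optimal rate $O(1/n)$, with no condition number. Derezi\'nski and Dong~\cite{DD2} proved it for $\alpha\le1/L$, where $L$ is the smoothness constant of the sampled losses, and Schliserman and Koren~\cite{SK} proved it for $\alpha<2/L$. Both arguments delete updates from the trajectory and use the fact that the updates are identically distributed, which fails when the step size varies. The sharp results that we know of for varying step sizes need further assumptions. These include a uniform bound on the gradient variance~\cite{GS}, which row sampling generally violates; a fourth-moment condition~\cite{WZ}, whose constant is already $M$ when $A=I$; or a special distribution of the rows~\cite{CBS}.

Our aim is to find the best possible form of the theorem of Chen and Nakatsukasa, with no further assumption on $A$. We first prove two estimates for deterministic gradient descent (GD) that are uniform over step sizes. From them we derive the main result, Theorem~\ref{thm:main}, which gives upper and lower bounds on the variance of each eigencomponent for every schedule. We then evaluate these bounds for the fixed, $1/k$ and $1/k^\gamma$ step sizes.

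The method also settles the objective error. Suppose that $\|x_0-x_*\|\le D$, that the gradient variance at $x_*$ is at most $\tau^2$, and that the step sizes are bounded away from $2/L$. Theorem~\ref{thm:obj} shows that the worst value of $\E F(x_n)-F_*$ over all LS problems is within a constant factor of
\begin{equation}\label{eq:closed}
\frac{D^2}{L^{-1}+\sum_{k=0}^{n-1}\alpha_k}\;+\;\tau^2\max_{0\le j<n}\frac{\sum_{k=j}^{n-1}\alpha_k^2}{L^{-1}+\sum_{k=j}^{n-1}\alpha_k}.
\end{equation}
The rate in~\cite{DD2,SK} is the case $\tau=0$, $\alpha_k\equiv\alpha$.

Some of our tools are standard. The separation of bias and noise and the operator recursion for second moments are as in~\cite{BM,JK}. Expanding the iteration around its mean is an idea of Aguech, Moulines and Priouret~\cite{AMP}. Lemma~\ref{lem:R} is a version of the comparison with a stationary covariance used in~\cite{JK,GK}. The new step is to find one long deterministic stretch in each term of the expansion and to replace it by a map that does not depend on the schedule (Lemmas~\ref{lem:E} and~\ref{lem:mix}).

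We write $\|\cdot\|$ for the Euclidean norm and $\preceq$ for the Loewner order. The symbols $C_\delta$, $\lesssim$ and $\asymp$ involve constants that depend only on the number $\delta$ in~\eqref{eq:adm}, unless we say otherwise.

\section{Motivation: Chen and Nakatsukasa's paper}\label{sec:mot}
Let $A$ have full column rank and rows $a_i$. Let $x_*$ be the minimizer of $F$ and $F_*=F(x_*)$. The Hessian $H=A^\top A$ has orthonormal eigenvectors $v_i$ and eigenvalues $\lambda_i=\sigma_i^2$, in decreasing order. We fix $\ell$ and write $\lambda=\lambda_\ell$, $v=v_\ell$. From a deterministic $x_0$, SGD iterates
\[
x_{k+1}=x_k+\alpha_kM\big(b_{i_k}-\ip{a_{i_k}}{x_k}\big)a_{i_k},
\]
where the indices $i_k$ are independent and uniform. The error $e_k=x_k-x_*$ satisfies
\begin{equation}\label{eq:err}
e_{k+1}=(I-\alpha_kX_k)e_k+\alpha_k\xi_k,\qquad X_k=Ma_{i_k}a_{i_k}^\top,\qquad \xi_k=M\big(b_{i_k}-\ip{a_{i_k}}{x_*}\big)a_{i_k}.
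\end{equation}
Write $(X,\xi)$ for a generic copy of $(X_k,\xi_k)$. We describe a problem by nonnegative numbers $L,\mu,D$ and $\tau\ge\tau_\ell$ such that
\begin{equation}\label{eq:class}
M\max_i\|a_i\|^2\le L,\qquad \lambda_N\ge\mu,\qquad \|e_0\|\le D,\qquad \E\|\xi\|^2\le\tau^2,\qquad \E\ip{\xi}{v}^2\le\tau_\ell^2 .
\end{equation}
The choice $\mu=0$ assumes nothing about the conditioning. Since $\E\|\xi\|^2\le2LF_*$, we may take $\tau=\tau_\ell=0$ for a consistent problem. We have
\begin{equation}\label{eq:moments}
\E X=H,\qquad H^2\preceq\E X^2\preceq LH,\qquad \E\xi=0,
\end{equation}
and in particular $\lambda_1\le L$. Our upper bounds use the rows only through~\eqref{eq:moments}. They therefore also cover mini-batches and weighted sampling, including randomized Kaczmarz, where $L=\|A\|_F^2$ and $\alpha_k=1/L$.

The main theorem of Chen and Nakatsukasa~\cite[Theorem 4.6]{CN} can be written as a recursion. Take equality throughout~\eqref{eq:class} and let $\alpha_k\le1/(2L)$. Then $\E\ip{e_n}{v}^2\le U_n$, where $U_0=\ip{e_0}{v}^2$, $R_0=D^2$ and
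\begin{equation}\label{eq:CN}
U_{k+1}=(1-2\alpha_k\lambda)U_k+\alpha_k^2f_k,\qquad
f_k=L\frac{\lambda_1^2}{\lambda_N}R_k+2LF_*,\qquad
R_{k+1}=(1-\alpha_k\lambda_N)R_k+2\alpha_k^2\tau^2 .
\end{equation}
Here $R_k$ bounds the total error, and $f_k$ bounds the rate at which sampling feeds error into the direction $v$. As $\lambda_N\to0$, the coefficient of $R_k$ tends to infinity while $R_k$ stops decaying. We will see that the correct coefficient behaves in the opposite way. Error that decays like a direction with eigenvalue $\nu\le\lambda$ enters with the coefficient $L\nu$, so the slowest directions are also the weakest sources of noise.

\section{Uniform Estimates for GD}\label{sec:gd}
Fix $\delta\in(0,\frac12]$ and put $\beta=2(1-\delta)$. All schedules in this paper are deterministic and \emph{admissible}, meaning that
\begin{equation}\label{eq:adm}
0<\alpha_k\le\beta/L\qquad\text{for all }k.
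\end{equation}
For $\alpha_k\le1/L$ we can take $\delta=\frac12$, and the constants $C_\delta$ are then absolute. With $h_i=\alpha_i(2-L\alpha_i)$, define for $j\le k$
\[
t_{j,k}=\sum_{i=j}^{k-1}\alpha_i,\qquad \pi_{j,k}(\nu)=\prod_{i=j}^{k-1}(1-\alpha_i\nu),\qquad \rho_{j,k}(\nu)=\prod_{i=j}^{k-1}(1-h_i\nu).
\]
We have $2\delta\alpha_i\le h_i\le\min\{2\alpha_i,1/L\}$. Hence $\rho_{j,k}$ is nonnegative and nonincreasing on $[0,L]$, and
\begin{equation}\label{eq:rho}
\rho_{j,k}(\nu)\le\ee^{-2\delta\nu t_{j,k}}\quad(0\le\nu\le L),\qquad
\rho_{j,k}(\nu)\ge\ee^{-4\nu t_{j,k}}\quad(0\le\nu\le L/2).
\end{equation}
Replacing $(X,\xi,\alpha_k)$ by $(X/L,\xi/L,L\alpha_k)$ leaves~\eqref{eq:err} unchanged. \emph{We therefore take $L=1$ in all lemmas of Sections~\ref{sec:gd} and~\ref{sec:sgd}, and in the proofs of Theorems~\ref{thm:main} and~\ref{thm:obj}.}

A linear map on symmetric matrices is \emph{positive} if it preserves positive semidefiniteness. We write $\mathcal A\le\mathcal B$ if $\mathcal B-\mathcal A$ is positive. This order is preserved by sums, and by composition with a positive map on either side. GD acts on second moments by the commuting positive maps
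\[
\cD_\alpha(Q)=(I-\alpha H)Q(I-\alpha H),\qquad \cD_{j,k}(Q)=\pi_{j,k}(H)\,Q\,\pi_{j,k}(H).
\]
Matrix entries below refer to the basis $v_1,\dots,v_N$. Our first estimate bounds sums of these maps by the positive map $\cR=\beta\sum_{i\ge0}\cD_\beta^{\,i}$. The series converges because $\|I-\beta H\|<1$.

\begin{lemma}\label{lem:R}
For every admissible schedule and all $j\le n$,
\[
\sum_{k=j}^{n-1}\alpha_k\cD_{j,k}\le\cR,\qquad \sum_{k=j}^{n-1}\alpha_k\cD_{k+1,n}\le\cR .
\]
\end{lemma}
\begin{proof}
The map $\cD_\alpha$ multiplies the $(p,q)$ entry by $(1-\alpha\lambda_p)(1-\alpha\lambda_q)$, and $\cR$ divides it by $\lambda_p+\lambda_q-\beta\lambda_p\lambda_q$. Thus for $Q\succeq0$ and $0<\alpha\le\beta$,
\[
\cR(Q)-\cD_\alpha\cR(Q)-\alpha Q=\alpha(\beta-\alpha)\,H\cR(Q)H\succeq0 .
\]
It follows that $\alpha_k\cD_{j,k}\le\cD_{j,k}\cR-\cD_{j,k+1}\cR$ and $\alpha_k\cD_{k+1,n}\le\cD_{k+1,n}\cR-\cD_{k,n}\cR$. Both sums telescope.
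\end{proof}

\noindent
The second estimate bounds one run of GD in terms of its total length alone. Let $\Pi_x$ be the orthogonal projector onto the span of the $v_i$ with $\lambda_i\le x$. For $s\in\R$ define
\[
\cE_s(Q)=\frac6{\delta^2}\int_0^2\ee^{-\delta xs/2}\,\Pi_xQ\Pi_x\,\frac{dx}{x}.
\]
The integral is finite because $\Pi_x=0$ for $x<\lambda_N$. The maps $\cE_s$ are positive and nonincreasing in $s$.

\begin{lemma}\label{lem:E}
If $t_{j,k}\ge s$, then $\cD_{j,k}\le\cE_s$. Moreover, for every $Q\succeq0$,
\begin{equation}\label{eq:mass}
\int_0^2\tr(H\Pi_xQ\Pi_x)\,\frac{dx}{x^2}\le\tr Q .
\end{equation}
\end{lemma}
\begin{proof}
Let $t=t_{j,k}$. Define $p(x)=\pi_{j,k}(x)$ on $[0,1]$ and $p(x)=(2-x)\pi_{j,k}(1)$ on $[1,2]$. For $x\in[0,1]$ we have $(1-\alpha_ix)^2\le1-2\delta\alpha_ix$, so $|1-\alpha_ix|\le\ee^{-\delta\alpha_ix}$. Since $\delta\alpha_i\le\frac12$, the product rule gives
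\[
|p'(x)|\le\sum_{i=j}^{k-1}\alpha_i\ee^{-\delta x(t-\alpha_i)}\le2t\,\ee^{-\delta xt}\qquad(0<x<1).
\]
On $(1,2)$ we have $|p'(x)|\le\ee^{-\delta t}$. Using $y\ee^{-y}\le\ee^{-y/2}$ for $y\ge0$, we obtain
\[
\int_0^2|p'(x)|\,dx\le\frac3\delta,\qquad |p'(x)|\le\frac2{\delta x}\,\ee^{-\delta xt/2}\quad\text{for }x\in(0,2)\setminus\{1\}.
\]
Since $p(2)=0$, we have $p(H)=-\int_0^2p'(x)\Pi_x\,dx$. For $Q\succeq0$ and any vector $y$, the Cauchy--Schwarz inequality gives
\[
\|Q^{1/2}p(H)y\|^2\le\int_0^2|p'(x)|\,dx\int_0^2|p'(x)|\,\|Q^{1/2}\Pi_xy\|^2\,dx\le y^\top\cE_t(Q)\,y .
\]
Hence $\cD_{j,k}\le\cE_t\le\cE_s$. The left side of~\eqref{eq:mass} equals $\sum_i\lambda_iQ_{ii}\int_{\lambda_i}^2x^{-2}\,dx\le\tr Q$.
\end{proof}

\section{Eigencomponent Variance of SGD: General Results}\label{sec:sgd}
For SGD, the role of $\cD_\alpha$ is played by the positive map
\[
\cT_\alpha(Q)=\E\big[(I-\alpha X)Q(I-\alpha X)\big]=\cD_\alpha(Q)+\alpha^2\cV(Q),\qquad \cV(Q)=\E\big[(X-H)Q(X-H)\big].
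\]
Put $\cT_{j,k}=\cT_{\alpha_{k-1}}\cdots\cT_{\alpha_j}$ and
\[
\Sigma_k=\E[e_ke_k^\top],\qquad \Xi=\E[\xi\xi^\top],\qquad G=\cV(vv^\top).
\]
Fix $n\ge1$, let $V_n$ be the variance of $\ip{e_n}{v}$, and define
\[
w_k=\alpha_k^2\,\pi_{k+1,n}(\lambda)^2\quad(0\le k<n),\qquad S_n=\sum_{k<n}w_k .
\]
We start with two elementary lemmas.

\begin{lemma}\label{lem:id}
Let $\zeta_k=\ip{\xi_k-(X_k-H)e_k}{v}$. Then $\E\ip{e_n}{v}=\pi_{0,n}(\lambda)\ip{e_0}{v}$ and
\begin{equation}\label{eq:V}
V_n=\sum_{k<n}w_k\,\E\zeta_k^2\le2\tau_\ell^2S_n+2\sum_{k<n}w_k\tr(G\Sigma_k).
\end{equation}
Moreover, for every $k$,
\begin{equation}\label{eq:Sigma}
\Sigma_k\preceq2\,\cT_{0,k}(e_0e_0^\top)+2\sum_{j<k}\alpha_j^2\,\cT_{j+1,k}(\Xi).
\end{equation}
\end{lemma}
\begin{proof}
By~\eqref{eq:err}, $\ip{e_{k+1}}{v}=(1-\alpha_k\lambda)\ip{e_k}{v}+\alpha_k\zeta_k$. The $\zeta_k$ are martingale differences, which gives both identities. The inequality in~\eqref{eq:V} follows from $\E\ip{(X_k-H)e_k}{v}^2=\tr(G\Sigma_k)$.

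Write $e_k=y_k+z_k$, where $y_0=e_0$ and $y_{k+1}=(I-\alpha_kX_k)y_k$. Then $\E[y_ky_k^\top]=\cT_{0,k}(e_0e_0^\top)$. The vector $z_k$ satisfies~\eqref{eq:err} with $z_0=0$. It has mean zero and is independent of $(X_k,\xi_k)$, so $\E[z_{k+1}z_{k+1}^\top]=\cT_{\alpha_k}(\E[z_kz_k^\top])+\alpha_k^2\Xi$. Now use $e_ke_k^\top\preceq2y_ky_k^\top+2z_kz_k^\top$.
\end{proof}

\begin{lemma}\label{lem:tr}
We have $G\preceq H$ and $G\preceq\lambda I$. For $Q\succeq0$ and integers $i\ge0$,
\[
\tr\cT_{j,k}(Q)\le\rho_{j,k}(\mu)\tr Q,\qquad
\tr\big((\beta\cV\cR)^iQ\big)\le(1-\delta)^i\tr Q,\qquad
\tr\big(H(\beta\cR\cV)^iQ\big)\le\frac{(1-\delta)^i}{\delta}\tr(HQ).
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:moments}, $\cV(I)\preceq H-H^2$. Hence $\tr\cV(Q)=\tr(\cV(I)Q)\le\tr((H-H^2)Q)$. In particular $0\preceq G\preceq\cV(I)\preceq H$ and $\tr G\le\lambda$, which proves the claims on $G$.

The first trace bound follows from $\tr\cT_{\alpha_k}(Q)\le\tr((I-h_kH)Q)\le(1-h_k\mu)\tr Q$. For the other two, note that
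\[
\tr(\beta\cV\cR Q)\le\beta\sum_p\frac{1-\lambda_p}{2-\beta\lambda_p}Q_{pp}\le(1-\delta)\tr Q,\qquad
\tr(H\cR Q)=\sum_p\frac{Q_{pp}}{2-\beta\lambda_p}\le\frac{\tr Q}{2\delta}.
\]
Iterating the first inequality gives the second bound. The third is trivial for $i=0$. For $i\ge1$, write $(\beta\cR\cV)^i=\cR(\beta\cV\cR)^{i-1}\beta\cV$ and use $\tr(\beta\cV Q)\le2(1-\delta)\tr(HQ)$.
\end{proof}

\noindent
We can now state the main theorem, for general $L$. Define the scalar quantities
\begin{gather*}
r_k(\nu)=D^2\rho_{0,k}(\nu)+\tau^2\sum_{j<k}\alpha_j^2\rho_{j+1,k}(\nu),\\
\Phi_n=L\max_{\mu\le\nu\le\lambda}\ \nu\sum_{k<n}w_k\,r_k(\nu),\qquad\qquad \Lambda_n=1+L\mu\sum_{k<n}\alpha_k^2 .
\end{gather*}
The number $r_k(\nu)$ is the mean squared error of the one-dimensional iteration~\eqref{eq:err} with $X\in\{0,L\}$, $\E X=\nu$, $e_0=D$ and independent noise of variance $\tau^2$. For given $\lambda>0$, $\mu\le\lambda$ and $L,D,\tau,\tau_\ell$, let $\overline V_n$ be the supremum of $V_n$ over all LS problems, of all sizes, and all starting points satisfying~\eqref{eq:class} and $Hv=\lambda v$.

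\begin{theorem}\label{thm:main}
Let the schedule be admissible and let $n\ge1$.
\begin{enumerate}
\item[(i)] Every LS problem satisfying~\eqref{eq:class} has
\[
\E\ip{x_n-x_*}{v_\ell}^2=\pi_{0,n}(\lambda)^2\ip{x_0-x_*}{v_\ell}^2+V_n,\qquad V_n\le2\tau_\ell^2S_n+C_\delta\Phi_n .
\]
\item[(ii)] If $\lambda<L/2$, then
\[
\overline V_n\ge\frac12\tau_\ell^2S_n+\frac{\delta}{16\Lambda_n}\Phi_n,
\]
even if the supremum is restricted to matrices with two columns.
\end{enumerate}
In particular, if $\mu=0$ and $\lambda<L/2$, then $\overline V_n\asymp\tau_\ell^2S_n+\Phi_n$ for every admissible schedule and every $n$.
\end{theorem}

\noindent
Since $\tr H\le L$, for $N\ge3$ the condition $\lambda_\ell<L/2$ can fail only when $\ell=1$. Part (i) rests on the next two lemmas. In both, the measure is chosen before the schedule.

\begin{lemma}\label{lem:mix}
Let $K=288\,\delta^{-7}$. For every $Q\succeq0$ there is a measure $\omega_0$ on $(0,\frac18]$, of mass at most $K\tr Q$, such that for every admissible schedule and all $j\le k$,
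\[
\tr\big(H\cT_{j,k}(Q)\big)\le\int\nu\,\ee^{-4\nu t_{j,k}}\,d\omega_0(\nu).
\]
In particular, $\tr(H\cT_{j,k}(Q))\le K\tr Q/t_{j,k}$ for $j<k$.
\end{lemma}
\begin{proof}
A shifted admissible schedule is admissible, so it suffices to treat $\cT_{0,n}$ for every $n\ge0$. Let $t=t_{0,n}$. Expanding each factor as $\cD_\alpha+\alpha^2\cV$ gives
\[
\cT_{0,n}=\sum_{m\ge0}\ \sum_{0\le k_1<\dots<k_m<n}
\cD_{k_m+1,n}\,(\alpha_{k_m}^2\cV)\cdots\cD_{k_1+1,k_2}\,(\alpha_{k_1}^2\cV)\,\cD_{0,k_1}.
\]
Set $k_0=-1$ and $k_{m+1}=n$. A term with $m$ factors $\cV$ contains the $m+1$ runs $\cD_{k_i+1,k_{i+1}}$, $0\le i\le m$. Their lengths $t_{k_i+1,k_{i+1}}$ add up to at least $t-2m$. So one run, say the one with index $i$, has length at least
\[
s_m=\frac{t}{m+1}-2 .
\]
By Lemma~\ref{lem:E} we may replace this run by $\cE_{s_m}$, which does not depend on $k_i$ or $k_{i+1}$. We also use $\alpha_k^2\le\beta\alpha_k$.

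All terms are positive maps. We may therefore sum over all $i\in\{0,\dots,m\}$ and drop the constraint $k_i<k_{i+1}$, keeping $k_1,\dots,k_m$ in $\{0,\dots,n-1\}$. For fixed $m$ and $i$ the sum then factors as $\mathcal A\,\cE_{s_m}\mathcal B$, where
\begin{align*}
\mathcal B&=\sum_{k_1<\dots<k_i}\big(\beta\cV\,\alpha_{k_i}\cD_{k_{i-1}+1,k_i}\big)\cdots\big(\beta\cV\,\alpha_{k_1}\cD_{0,k_1}\big),\\
\mathcal A&=\sum_{k_{i+1}<\dots<k_m}\big(\alpha_{k_m}\cD_{k_m+1,n}\,\beta\cV\big)\cdots\big(\alpha_{k_{i+1}}\cD_{k_{i+1}+1,k_{i+2}}\,\beta\cV\big).
\end{align*}
Here $\mathcal B$ is the identity if $i=0$, and $\mathcal A$ is the identity if $i=m$. In $\mathcal B$ we sum over $k_i,k_{i-1},\dots,k_1$ in this order, using the first inequality of Lemma~\ref{lem:R} each time. This gives $\mathcal B\le(\beta\cV\cR)^i$. In $\mathcal A$ we sum over $k_{i+1},\dots,k_m$ in this order, using the second inequality. This gives $\mathcal A\le(\beta\cR\cV)^{m-i}$. Hence
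\begin{equation}\label{eq:dom}
\cT_{0,n}\le\sum_{m\ge0}\sum_{i=0}^m(\beta\cR\cV)^{m-i}\,\cE_{s_m}\,(\beta\cV\cR)^i .
\end{equation}
The right side depends on the schedule only through $t$.

Let $Q_i=(\beta\cV\cR)^iQ$ and $\nu_m(x)=\delta x/(8(m+1))$. For $0<x\le2$ we have $\nu_m(x)\le\frac18$ and
\[
\ee^{-\delta xs_m/2}=\ee^{\delta x}\,\ee^{-4\nu_m(x)t}\le3\,\ee^{-4\nu_m(x)t}.
\]
By~\eqref{eq:dom} and Lemma~\ref{lem:tr},
\[
\tr\big(H\cT_{0,n}(Q)\big)\le\frac{18}{\delta^3}\sum_{m\ge0}\sum_{i=0}^m(1-\delta)^{m-i}\int_0^2\ee^{-4\nu_m(x)t}\tr(H\Pi_xQ_i\Pi_x)\,\frac{dx}x .
\]
The right side equals $\int\nu\ee^{-4\nu t}\,d\omega_0(\nu)$, where $\omega_0$ is the sum over $m$ and $i$ of the images under $x\mapsto\nu_m(x)$ of the measures
\[
\frac{144}{\delta^4}(m+1)(1-\delta)^{m-i}\tr(H\Pi_xQ_i\Pi_x)\,\frac{dx}{x^2}\qquad\text{on }(0,2].
\]
This definition does not involve the schedule. By~\eqref{eq:mass} and $\tr Q_i\le(1-\delta)^i\tr Q$, the mass of $\omega_0$ is at most
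\[
\frac{144}{\delta^4}\sum_{m\ge0}(m+1)^2(1-\delta)^m\tr Q\le\frac{288}{\delta^7}\tr Q .
\]
The last claim of the lemma follows from $\nu\ee^{-4\nu t}\le1/t$.
\end{proof}

\begin{lemma}\label{lem:comp}
For every $Q\succeq0$ there are measures $\omega$ on $[\mu,1]$ and $\omega'$ on $[\mu,\lambda]$, each of mass at most $C_\delta\tr Q$, such that for every admissible schedule and all $j\le k$,
\[
\tr\big(H\cT_{j,k}(Q)\big)\le\int\nu\rho_{j,k}(\nu)\,d\omega(\nu),\qquad
\tr\big(G\cT_{j,k}(Q)\big)\le\int\nu\rho_{j,k}(\nu)\,d\omega'(\nu).
\]
\end{lemma}
\begin{proof}
Write $Y=\cT_{j,k}(Q)$, $\rho=\rho_{j,k}$ and $t=t_{j,k}$. Lemma~\ref{lem:mix} and~\eqref{eq:rho} give $\tr(HY)\le\int\nu\rho(\nu)\,d\omega_0$. If $\mu=0$, take $\omega=\omega_0$. If $\mu>0$, let $\omega$ be the restriction of $\omega_0$ to $[\mu,1]$ plus an atom of mass $\ee^8K\tr Q$ at $\mu$. We check the first inequality in three cases.

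If $\mu>\frac12$, then $\tr(HY)\le\tr Y\le2\mu\rho(\mu)\tr Q$ by Lemma~\ref{lem:tr}.

If $\mu\le\frac12$ and $\mu t\le1$, then $\rho(\mu)\ge\ee^{-4}$. So the part of $\int\nu\rho(\nu)\,d\omega_0$ over $(0,\mu)$ is at most $K\mu\tr Q\le\ee^4K\mu\rho(\mu)\tr Q$.

If $\mu\le\frac12$ and $\mu t>1$, let $i\ge j$ be the largest index with $t_{i,k}\ge1/\mu$. Then $t_{i,k}\le1/\mu+2\le2/\mu$, so $\rho_{i,k}(\mu)\ge\ee^{-8}$. The last claim of Lemma~\ref{lem:mix}, applied to the matrix $\cT_{j,i}(Q)$, gives
\[
\tr(HY)\le K\mu\tr\cT_{j,i}(Q)\le K\mu\rho_{j,i}(\mu)\tr Q\le\ee^8K\mu\rho(\mu)\tr Q .
\]

To obtain $\omega'$, move the mass of $\omega$ on $(\lambda,1]$ to the point $\lambda$, and add a further atom of mass $\ee\tr Q$ there. If $\rho(\lambda)\ge1/\ee$, then $G\preceq\lambda I$ gives $\tr(GY)\le\lambda\tr Q\le\ee\lambda\rho(\lambda)\tr Q$, as required. Suppose that $\rho(\lambda)<1/\ee$, and let $\nu=s\lambda\le1$ with $s>1$. Bernoulli's inequality gives $\rho(\nu)\le\rho(\lambda)^s$, so
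\[
\nu\rho(\nu)\le\lambda\rho(\lambda)\,s\ee^{1-s}\le\lambda\rho(\lambda).
\]
Moving the mass therefore does not decrease the integral, and the second inequality follows from $G\preceq H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $\omega_1'$ and $\omega_2'$ be the measures of Lemma~\ref{lem:comp} for $Q=e_0e_0^\top$ and $Q=\Xi$. Their masses are at most $C_\delta D^2$ and $C_\delta\tau^2$. They do not depend on $j$ or $k$, so~\eqref{eq:Sigma} gives
\[
\sum_{k<n}w_k\tr(G\Sigma_k)\le2\int\nu\sum_{k<n}w_k\rho_{0,k}(\nu)\,d\omega_1'(\nu)+2\int\nu\sum_{k<n}w_k\sum_{j<k}\alpha_j^2\rho_{j+1,k}(\nu)\,d\omega_2'(\nu).
\]
Both measures are supported on $[\mu,\lambda]$, so each integral is at most $C_\delta\Phi_n$. Now apply Lemma~\ref{lem:id}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $u,v$ be the standard basis of $\R^2$. A positive $\nu\in[\mu,\lambda]$ and a number $\theta\in(0,\frac12]$ will be chosen below. Consider the unit vectors and weights
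\[
d_1=u,\quad d_2=v,\quad d_{3},d_4=\frac{u\pm v}{\sqrt2},\qquad q_1=(1-\theta)\nu,\quad q_2=\lambda-\theta\nu,\quad q_3=q_4=\theta\nu .
\]
Let $A$ contain $M_i=2\lceil Mq_i/2\rceil$ copies of the row $\sqrt{q_i/M_i}\,d_i^\top$ for each $i$, and fill it up to $M$ rows with zeros. This is possible for large $M$, because $\sum_iq_i=\lambda+\nu<1$. Then $M\max_i\|a_i\|^2\le1$ and $H=\nu uu^\top+\lambda vv^\top$.

For $i=1,2$, let $b$ equal $c_i$ on half of the $i$-th group of rows and $-c_i$ on the other half. Let $b$ vanish elsewhere. Then $x_*=0$ and $\E[\xi\mid X]=0$. Choose $c_1,c_2$ so that $\Xi=\frac12\tau^2uu^\top+\frac12\tau_\ell^2vv^\top$, and let $x_0=Du$. All conditions in~\eqref{eq:class} hold, and
\[
\Sigma_{k+1}=\cT_{\alpha_k}(\Sigma_k)+\alpha_k^2\Xi,\qquad \E\zeta_k^2=\tfrac12\tau_\ell^2+\tr(G\Sigma_k).
\]
As $M\to\infty$, these quantities converge to those for the law under which $X=d_id_i^\top$ with probability $q_i$ and $X=0$ otherwise. Since $\overline V_n$ is a supremum, we may compute with this law. For $y=y_1u+y_2v$,
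\begin{align*}
\E\ip{Xy}{u}^2&=(1-\theta)\nu y_1^2+\tfrac12\theta\nu\|y\|^2\ge(1-\tfrac12\theta)\nu y_1^2,\\
\E\ip{(X-H)y}{v}^2&=\tfrac12\theta\nu y_1^2+(\lambda-\tfrac12\theta\nu-\lambda^2)y_2^2\ge\tfrac12\theta\nu y_1^2 .
\end{align*}
Thus $m_k=\E\ip{e_k}{u}^2$ satisfies $m_0=D^2$, and
\begin{equation}\label{eq:low}
m_{k+1}\ge\big(1-h_k\nu-\tfrac12\theta\nu\alpha_k^2\big)m_k+\tfrac12\alpha_k^2\tau^2,\qquad
\overline V_n\ge\tfrac12\tau_\ell^2S_n+\tfrac12\theta\nu\sum_{k<n}w_km_k .
\end{equation}
Let $\nu_*>0$ attain the maximum in $\Phi_n$.

If $\nu_*\ge2\mu$, take $\nu=\nu_*/2$ and $\theta=\delta$. Since $\frac12\theta\alpha_k^2\le h_k$, the coefficient of $m_k$ in the recursion is at least $1-h_k\nu_*\ge0$. Hence $m_k\ge\frac12r_k(\nu_*)$, and the last term of~\eqref{eq:low} is at least $\delta\Phi_n/8$.

If $\nu_*<2\mu$, take $\nu=\mu$ and $\theta=1/(2\Lambda_n)$. Since $1-h_k\mu\ge\frac12$, the coefficient of $m_k$ is at least $(1-h_k\mu)(1-\theta\mu\alpha_k^2)$. Also $\prod_{k<n}(1-\theta\mu\alpha_k^2)\ge1-\theta\mu\sum_{k<n}\alpha_k^2\ge\frac12$. Hence $m_k\ge\frac14r_k(\mu)\ge\frac14r_k(\nu_*)$ for $k<n$, and the last term of~\eqref{eq:low} is at least $\Phi_n/(32\Lambda_n)$.

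In both cases that term is at least $\delta\Phi_n/(16\Lambda_n)$.
\end{proof}

\noindent
Next we check that the new bound is never larger than~\eqref{eq:CN} by more than an absolute constant.

\begin{proposition}\label{prop:CN}
In the setting of~\eqref{eq:CN}, with $N\ge2$,
\[
U_n\ge\pi_{0,n}(\lambda)^2\ip{e_0}{v}^2+\frac12\tau_\ell^2S_n+\frac{\lambda_1^2}{2\lambda\lambda_N}\,\Phi_n .
\]
\end{proposition}
\begin{proof}
We claim that $\lambda^2U_k\le f_k/2$. This holds for $k=0$, because $\lambda_N\le\frac12\tr H\le L/2$. If it holds for $k$, then $\alpha_k\lambda\le\frac12$ gives
\[
\lambda^2U_{k+1}\le(1-2\alpha_k\lambda+2\alpha_k^2\lambda^2)f_k/2\le(1-\alpha_k\lambda)f_k/2\le f_{k+1}/2 .
\]
Therefore $U_{k+1}\ge(1-\alpha_k\lambda)^2U_k+\alpha_k^2f_k/2$, and so $U_n\ge\pi_{0,n}(\lambda)^2U_0+\frac12\sum_{k<n}w_kf_k$. It remains to use $2LF_*\ge\tau_\ell^2$, and $\nu r_k(\nu)\le\lambda R_k$ for $\nu\in[\lambda_N,\lambda]$.
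\end{proof}

\noindent
So Theorem~\ref{thm:main} replaces a coefficient of at least $\frac12\sigma_1^2/\sigma_N^2$ by an absolute constant. It also widens the range of step sizes from $1/(2L)$ to anything bounded away from $2/L$. At $2/L$ we have $h_k=0$, and the one-dimensional iteration no longer converges.

For the objective error, the first half of Lemma~\ref{lem:comp} gives a bound that is sharp for every $\mu$.

\begin{theorem}\label{thm:obj}
For every admissible schedule, every $n\ge1$ and every $\mu\in[0,L]$,
\[
\sup\big(\E F(x_n)-F_*\big)\asymp\max_{\mu\le\nu\le L}\nu\,r_n(\nu),
\]
where the supremum is over all problems satisfying the first four conditions in~\eqref{eq:class}. If $\mu=0$, both sides are within constant factors of~\eqref{eq:closed}.
\end{theorem}
\begin{proof}
We have $\E F(x_n)-F_*=\frac12\tr(H\Sigma_n)$, so the upper bound follows from~\eqref{eq:Sigma} and Lemma~\ref{lem:comp}. For the lower bound, fix a positive $\nu\in[\mu,1]$. Repeat the construction above with $M$ even, one column, a single group of weight $\nu$, $\Xi=\tau^2$ and $x_0=D$. As $M\to\infty$, the objective error tends to $\frac12\nu r_n(\nu)$.

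Let $\mu=0$, and let $\Gamma$ be the maximum over $j$ in~\eqref{eq:closed}. For $\nu=1/(2+2t_{j,n})$, \eqref{eq:rho} gives $\rho_{i,n}(\nu)\ge\ee^{-2}$ for $j\le i\le n$. Taking $j=0$, and then the $j$ that attains $\Gamma$, shows that each term of~\eqref{eq:closed} is $\lesssim\max_\nu\nu r_n(\nu)$.

Conversely, let $0<\nu\le1$. By~\eqref{eq:rho}, $\nu\rho_{0,n}(\nu)\lesssim1/(1+t_{0,n})$. On $0\le k<n$, the sequence $\rho_{k+1,n}(\nu)$ is nonnegative and nondecreasing, and it ends at $1$. It is thus a convex combination of the indicator functions of the sets $\{k\ge j\}$, $0\le j<n$. Hence
\[
\sum_{k<n}\alpha_k^2\rho_{k+1,n}(\nu)\le\Gamma\Big(1+\sum_{k<n}\alpha_k\rho_{k+1,n}(\nu)\Big)\le\Gamma\Big(1+\frac1{2\delta\nu}\Big),
\]
where the last step uses $\nu\sum_{k<n}h_k\rho_{k+1,n}(\nu)=1-\rho_{0,n}(\nu)\le1$. Multiplying by $\nu$ completes the proof.
\end{proof}

\noindent
The problems used in these lower bounds depend on $n$. For decaying step sizes, the bound of Theorem~\ref{thm:main} also has the right order on any fixed consistent problem in which some row couples $v$ to the slowest part of the error.

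\begin{proposition}\label{prop:inst}
Fix a consistent problem with $\lambda>\lambda_N$, and let $y$ be the projection of $e_0$ onto the eigenspace of $\lambda_N$. Suppose that $\ip{a_i}{y}\ip{a_i}{v}\ne0$ for some $i$. If $\alpha_k\lambda_1<1$ for all $k$, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$, then
\[
V_n\asymp\sum_{k<n}w_k\,\rho_{0,k}(\lambda_N)\qquad(n\to\infty),
\]
with constants depending on the problem and the schedule.
\end{proposition}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:main} with $\mu=\lambda_N$. For the lower bound, $\E\zeta_k^2=\tr(G\Sigma_k)\ge(\E e_k)^\top G\,\E e_k$. We have $\E e_k=\pi_{0,k}(H)e_0$, so $\E e_k/\pi_{0,k}(\lambda_N)\to y$. Since $\ip{Hy}{v}=0$, we have $y^\top Gy=\E\ip{Xy}{v}^2>0$. Square summability gives $\pi_{0,k}(\lambda_N)^2\asymp\rho_{0,k}(\lambda_N)$. Thus $\E\zeta_k^2\gtrsim\rho_{0,k}(\lambda_N)$ for all $k\ge k_1$, for some $k_1$. The terms of the sum with $k<k_1$ are bounded by a constant times the term $k=k_1$, because $w_k/w_{k_1}$ does not depend on $n$. The claim follows from~\eqref{eq:V}.
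\end{proof}

\noindent
In the next three sections we evaluate the bounds for the step sizes studied in~\cite{CN}. We assume $\lambda<L/2$ from now on.

\section{Fixed Step Size}
Let $\alpha_k=\alpha$ and $h=\alpha(2-L\alpha)$.

\begin{theorem}\label{thm:fixed}
Let $\mu=0$, $n\ge2$ and $\chi=\min\{1,\alpha\lambda n\}$. Then
\[
\overline V_n\asymp\chi\,\frac{\alpha\tau_\ell^2}{\lambda}+\chi^2\,\frac L\lambda\Big(\frac{D^2}n+\alpha^2\tau^2\Big).
\]
\end{theorem}
\begin{proof}
Since $\alpha\lambda<1$, summing a geometric series gives $S_n\asymp\chi\alpha/\lambda$. Up to a factor $2$, we may maximize the $D^2$ and $\tau^2$ parts of $\Phi_n$ separately.

The first part is $LD^2B$, where $B=\max_{\nu\le\lambda}\nu\sum_kw_k(1-h\nu)^k$. The choice $\nu=\chi/(\alpha n)$ and~\eqref{eq:rho} give $B\gtrsim\chi^2/(\lambda n)$. If $\alpha\lambda n\le1$, then $B\le\lambda S_n\lesssim\chi^2/(\lambda n)$. Otherwise we use $\nu(1-h\nu)^k\le1/(hk)$ for $k\ge n/2$, and $w_k\le\alpha^2\ee^{-\alpha\lambda n/2}$ for $k<n/2$. This gives
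\[
B\le\frac{2S_n}{hn}+n\lambda\alpha^2\ee^{-\alpha\lambda n/2}\lesssim\frac1{\lambda n}.
\]

For the second part, $\nu\sum_{j<k}\alpha^2\rho_{j+1,k}(\nu)=\alpha^2h^{-1}(1-(1-h\nu)^k)$. This is largest at $\nu=\lambda$, where it is $\asymp\alpha\min\{1,\alpha\lambda k\}$. The weights $w_k$ increase with $k$, so the indices $k\ge(n-1)/2\ge n/4$ carry at least half of $S_n$. The second part is therefore $\asymp L\tau^2\alpha\chi S_n$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Consistent Problem}
With $s=\alpha\lambda n$, the worst-case variance is of order $\alpha LD^2\min\{s,1/s\}$. The squared mean is $(1-\alpha\lambda)^{2n}\ip{e_0}{v}^2$. In the lower bound we may start from $D(u+v)/\sqrt2$ at the cost of a factor $2$, so that both terms are present. As $\alpha L\to0$, the worst-case variance then overtakes the squared mean at
\[
n=\frac{1+o(1)}{2\alpha\lambda}\log\frac1{\alpha L}.
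\]
This locates the phase transition in the worst case. After it, the worst-case mean square is of order $LD^2/(\lambda n)$, whatever the step size. In this special case, the upper bound $V_n\lesssim LD^2/(\lambda n)$ can also be deduced from~\cite{DD2,SK} and~\eqref{eq:V}.

\subsection{Inconsistent Problem}
For large $n$ the worst-case variance settles at the order $(\alpha\tau_\ell^2+\alpha^2L\tau^2)/\lambda$. The first term is noise injected directly along $v$. The second accounts for noise that reaches $v$ through other directions, and it carries an extra factor $\alpha L$.

\section{$1/k$ Decaying Step Size}\label{sec:k}
Let $\alpha_k=a/(k_0+k)$ with $a,k_0>0$. In this section and the next, $n\to\infty$. The implied constants may depend on the schedule and on $L,\lambda,\mu$, but not on $n,D,\tau,\tau_\ell$ or the size of $A$. For positive numbers $p_1,\dots,p_m$ whose minimum $p$ occurs $s$ times, write
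\[
[p_1,\dots,p_m]_n=n^{-p}(\log n)^{s-1}.
\]

\begin{theorem}\label{thm:k}
If $0<\mu\le\lambda$, then
\[
\overline V_n\asymp\tau_\ell^2\,[2a\lambda,\,1]_n+D^2\,[2a\lambda,\,1+2a\mu]_n+\tau^2\,[2a\lambda,\,1+2a\mu,\,2]_n .
\]
If $\mu=0$ and $2a\lambda>1$, then $\overline V_n\asymp\tau_\ell^2/n+(D^2+\tau^2)/(n\log n)$.
\end{theorem}
\begin{proof}
Here $\Lambda_n$ is bounded, so $\overline V_n\asymp\tau_\ell^2S_n+\Phi_n$. Taking logarithms of the products gives
\[
w_k\asymp n^{-2a\lambda}(k+1)^{2a\lambda-2},\qquad \rho_{j,k}(\mu)\asymp\Big(\frac{j+1}{k+1}\Big)^{2a\mu}.
\]
For $q>0$, comparison with an integral gives
\begin{equation}\label{eq:conv}
n^{-q}\sum_{k=2}^{n-1}k^{q-1}[p_1,\dots,p_m]_k\asymp[q,p_1,\dots,p_m]_n .
\end{equation}
In particular $S_n\asymp[2a\lambda,1]_n$.

Let $\mu>0$. Since $r_k$ is nonincreasing in $\nu$, we have $\Phi_n\asymp\sum_kw_kr_k(\mu)$. By~\eqref{eq:conv}, $r_k(\mu)\asymp D^2[2a\mu]_k+\tau^2[2a\mu,1]_k$ for $k\ge2$. A second use of~\eqref{eq:conv}, with $q=2a\lambda$, proves the first claim.

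Let $\mu=0$ and $2a\lambda>1$. Consider the quotient under the maximum in~\eqref{eq:closed}, at time $k$. It is $O(1/\log k)$ for $j\le\sqrt k$, and at most $\alpha_j=O(k^{-1/2})$ otherwise. Theorem~\ref{thm:obj} thus gives $\nu r_k(\nu)\lesssim(D^2+\tau^2)/\log(k+2)$ for all $\nu\le\lambda$. Summing against $w_k$ gives the upper bound. For the lower bound take $\nu=1/t_{0,n}\asymp1/\log n$. By~\eqref{eq:rho}, $r_k(\nu)\ge\ee^{-4}(D^2+\alpha_0^2\tau^2)$ for $1\le k<n$, and $\sum_{1\le k<n}w_k\asymp1/n$.
\end{proof}

\noindent
For a consistent problem, the rate derived in~\cite[Theorem 6.6]{CN} is $n^{-a\lambda_N}$. The correct exponent is $\min\{2a\lambda_\ell,\,1+2a\lambda_N\}$, and it is exact on every problem covered by Proposition~\ref{prop:inst}. If $\ip{e_0}{v_\ell}\ne0$, the squared mean is of order $n^{-2a\lambda_\ell}$. So on these problems the ratio of the variance to the squared mean tends to infinity if and only if
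\[
2a(\sigma_\ell^2-\sigma_N^2)\ge1 .
\]
The components below this threshold keep the decay exponent of their mean.

\section{$1/k^\gamma$ Decaying Step Size}
Let $\alpha_k=a/(k_0+k)^\gamma$ with $\frac12<\gamma<1$. We use the following form of a classical lemma of Chung~\cite{Ch}.

\begin{lemma}\label{lem:chung}
Let $c_1>c_2$ and $\phi_k>0$. If $g_{k+1}=(1-(c_1+o(1))\alpha_k)g_k+\alpha_k\phi_k$ and $\phi_{k+1}/\phi_k=1-(c_2+o(1))\alpha_k$, then $g_k/\phi_k\to1/(c_1-c_2)$.
\end{lemma}
\begin{proof}
Let $c=c_1-c_2$ and $y_k=g_k/\phi_k-1/c$. For large $k$ we have $|y_{k+1}|\le(1-\frac12c\alpha_k)|y_k|+o(\alpha_k)$. Since $\sum_k\alpha_k=\infty$, it follows that $y_k\to0$.
\end{proof}

\begin{theorem}\label{thm:gamma}
If $0<\mu<\lambda$, then
\[
\overline V_n\asymp\tau_\ell^2\,n^{-\gamma}+D^2\,n^{-\gamma}\exp\Big(-\frac{2a\mu}{1-\gamma}\,n^{1-\gamma}\Big)+\tau^2\,n^{-2\gamma}.
\]
If $\mu=0$, then $\overline V_n\asymp\tau_\ell^2\,n^{-\gamma}+(D^2+\tau^2)/n$.
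\end{theorem}
\begin{proof}
Again $\Lambda_n$ is bounded. For a positive sequence $\psi_k$, the sum $g_n=\sum_{k<n}w_k\psi_k$ satisfies $g_{n+1}=(1-\alpha_n\lambda)^2g_n+\alpha_n^2\psi_n$. We apply Lemma~\ref{lem:chung} with $c_1=2\lambda$ and $\phi_k=\alpha_k\psi_k$. Since $1/k=o(\alpha_k)$, for every $p\ge0$ we get
\begin{equation}\label{eq:avg}
\sum_{k<n}w_k(k+1)^{-p}\asymp n^{-\gamma-p},\qquad \sum_{k<n}w_k\rho_{0,k}(\mu)\asymp n^{-\gamma}\rho_{0,n}(\mu),
\end{equation}
with $c_2=0$ and $c_2=2\mu$ respectively. In particular $S_n\asymp n^{-\gamma}$.

Let $\mu>0$, so that $\Phi_n\asymp\sum_kw_kr_k(\mu)$. Square summability gives $\rho_{0,n}(\mu)\asymp\ee^{-2\mu t_{0,n}}$, and $t_{0,n}=an^{1-\gamma}/(1-\gamma)+O(1)$. Lemma~\ref{lem:chung} with $c_1=2\mu$ gives $\sum_{j<k}\alpha_j^2\rho_{j+1,k}(\mu)\asymp k^{-\gamma}$ for $k\ge1$. The weight $w_0$ decays faster than any power of $n$, so the first claim follows from~\eqref{eq:avg}.

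Let $\mu=0$. At time $k$, the quotient in~\eqref{eq:closed} is $O(k^{\gamma-1})$ for $j\le k/2$, and at most $\alpha_j=O(k^{-\gamma})$ otherwise. Hence $\nu r_k(\nu)\lesssim(D^2+\tau^2)(k+1)^{\gamma-1}$, and~\eqref{eq:avg} gives the upper bound. For the lower bound take $\nu=1/t_{0,n}\asymp n^{\gamma-1}$ and argue as in Theorem~\ref{thm:k}.
\end{proof}

\noindent
Compared with~\cite[Theorem 7.6]{CN}, the constant in the exponent of the $D^2$ term is doubled. The noise term $n^{1-2\gamma}$ of~\cite[Lemma 7.5]{CN} becomes $n^{-\gamma}$. For a fixed inconsistent problem, the order $n^{-\gamma}$ agrees with classical stochastic approximation theory~\cite{Ch,Fa}. The case $\mu=0$ shows that this order holds uniformly over all dimensions and condition numbers, and that the rest of the problem contributes only $O(1/n)$.

\section{Comments}
Two gaps remain. First, when $\mu>0$ the two sides of Theorem~\ref{thm:main} differ by the factor $\Lambda_n$. This factor is bounded for square-summable step sizes. For a fixed step size it grows linearly in $n$, so on consistent problems we determine the worst-case exponential rate but not its polynomial prefactor. No such gap occurs when $\mu=0$, or in Theorem~\ref{thm:obj}.

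Second, our constant $C_\delta=O(\delta^{-7})$ is large, and we have not tried to optimize it. For the objective error with a fixed step size on a consistent problem, the constants in~\cite{DD2,SK} are much smaller.

\end{document}
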